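# An Elementary Proof of Consistency and High Breakdown for the FCH and MBA Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proof by Olive and Hawkins (2010) that the FCH and MBA estimators are $\sqrt n$ consistent rests on the asymptotic theory of reweighted estimators and of the minimum covariance determinant (MCD) estimator. This paper replaces both theories by a counting argument that needs only the Markov and Chebyshev inequalities. The number of concentration steps is fixed. The data are elliptically contoured in dimension $p\ge2$, with a continuous density, finite fourth moments and a unique MCD functional. The rescaled dispersion estimator also needs a positive density at the median Mahalanobis distance. This condition is automatic when the density is unimodal in the usual sense, in which case $p=1$ is covered too, and it cannot be dropped. Both estimators are shown to be high breakdown for clean data in general position.

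KEY WORDS: breakdown, concentration, minimum covariance determinant estimator.

## 1. INTRODUCTION

How much theory does it take to show that a practical robust estimator of multivariate location and dispersion is $\sqrt n$ consistent? For the FCH and MBA estimators, it is enough to count the cases in a thin shell. This paper gives a self-contained proof of the main result, Theorem 5, of Olive and Hawkins (2010), cited below as OH.

Let $x_1,\dots,x_n\in\mathbb R^p$ be the cases. For a vector $T$ and a positive definite matrix $C$, write $D_i^2(T,C)=(x_i-T)^TC^{-1}(x_i-T)$. A *concentration step* retains the $c_n$ cases with the smallest $D_i^2(T,C)$, breaking ties in any way, and returns their sample mean and sample covariance matrix. The coverage $c_n\approx n/2$ is taken to satisfy $c_n=n/2+O(\sqrt n)$, as does the usual choice $\lfloor(n+p+1)/2\rfloor$. The *attractor* of a start is the result of $k+1$ steps, where $k\ge0$ is fixed.

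Two attractors are used. The DGK attractor $(T_D,C_D)$ of Devlin, Gnanadesikan and Kettenring (1981) starts from the classical estimator $(\bar x,S)$. The median ball (MB) attractor $(T_M,C_M)$ of Olive (2004) starts from $(m,I_p)$, where $m$ is the coordinatewise median. MBA selects the attractor with the smaller determinant. FCH does the same unless $\|T_D-m\|>\mathrm{MED}(\|x_i-m\|)$, in which case it selects MB. If $(T_A,C_A)$ is the selected attractor, the final estimator is

$$T_F=T_A,\qquad C_F=\frac{\mathrm{MED}(D_i^2(T_A,C_A))}{\chi^2_{p,0.5}}\,C_A, \tag{1}$$

where $F$ stands for MBA or FCH and $\chi^2_{p,0.5}$ is the median of the $\chi^2_p$ distribution. Call $(T,C)$ *$\sqrt n$ consistent for* $(t,V)$ if $T-t$ and $C-V$ are $O_P(n^{-1/2})$.

Theorem 5 of OH makes three claims. First, $T_{FCH}$ is high breakdown. Second, at "unimodal" elliptically contoured distributions, the attractor with the smaller determinant is $\sqrt n$ consistent for the MCD functional $(\mu,a_{MCD}\Sigma)$. Third, at these distributions, MBA and FCH are $\sqrt n$ consistent for $(\mu,c\Sigma)$, with $c=1$ for normal data. See also Zhang, Olive and Ye (2012) and Olive (2017, ch. 4).

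The proof in OH passes through a concentration step by the expansion of Lopuhaä (1999). It identifies the limit through the asymptotics of the MCD estimator, due to Butler, Davies and Jhun (1993) and Cator and Lopuhaä (2010, 2012), together with results of Rousseeuw and Van Driessen (1999) and Pratt (1959). For nonspherical distributions it also asserts, without proof, that MB is biased, and concludes that DGK is eventually selected. I know of no earlier proof that avoids this machinery.

The proof below uses none of these results. It rests on two observations.

1. If a start is $\sqrt n$ consistent for *any* limit, then the retained cases differ from those in a fixed ellipsoid by only $O_P(\sqrt n)$ cases. So each attractor is $\sqrt n$ consistent for a limit of its own.
2. The limit of MB either is the MCD functional or has a strictly larger determinant. Selection by determinant succeeds in both cases, so there is no need to decide whether MB is biased.

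Section 2 states the result for one step. Section 3 treats consistency and Section 4 treats breakdown. Together, Theorems 1–3 give the theorem of OH. Section 5 examines the word "unimodal," and shows that under its widest reading the third claim needs one more condition. Proofs are in the Appendix.

## 2. THEORY FOR ONE CONCENTRATION STEP

Let the random vector $x$ have a density. For a vector $t$ and a positive definite matrix $V$, put $q(y)=(y-t)^TV^{-1}(y-t)$. Choose $r>0$ so that the ellipsoid $B=\{y:q(y)\le r\}$ has probability $1/2$, and define the population concentration step

$$\Phi(t,V)=\big(E(x\mid x\in B),\ \mathrm{Cov}(x\mid x\in B)\big). \tag{2}$$

Different choices of $r$ change $B$ only by a set of probability zero. The matrix in (2) is positive definite because $x$ has a density, so $\Phi$ can be iterated.

Lopuhaä (1999) obtained full asymptotic expansions for reweighted estimators, and He and Portnoy (1992) studied the regression analogue. Only a rate is needed here. It comes from trapping a random boundary between two fixed ones, a device familiar from the theory of sample quantiles; see Bahadur (1966). The theorem requires neither symmetry nor smoothness, and the start may depend on the data in any way.

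**Theorem 1.** Let the $x_i$ be iid with a density that is bounded on bounded sets. If $(T,C)$ is $\sqrt n$ consistent for $(t,V)$, where $V$ is positive definite, then one concentration step from $(T,C)$ is $\sqrt n$ consistent for $\Phi(t,V)$.

## 3. CONSISTENCY OF THE FCH AND MBA ESTIMATORS

The elliptically contoured distribution $EC_p(\mu,\Sigma,g)$, with $\Sigma$ positive definite, has density proportional to $g\big((y-\mu)^T\Sigma^{-1}(y-\mu)\big)$. Let

$$U=(x-\mu)^T\Sigma^{-1}(x-\mu),$$

and let $U_i$ be its value at $x_i$. Let $u$ be a median of $U$, and put $a=E(U\mid U\le u)/p$.

Call a bounded Borel set $B$ of probability $1/2$ a *half set*, and call the pair on the right of (2) its *moments*. The MCD functional is *unique* if some half set minimizes the determinant of the covariance matrix and all minimizing half sets have the same moments. These moments are then the MCD functional. This is the definition of Butler, Davies and Jhun (1993). Cator and Lopuhaä (2012) allow weights in place of sets, and their Theorem 3.2 shows that this makes no difference when there is a density.

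**Assumption (E):** The $x_i$ are iid $EC_p(\mu,\Sigma,g)$, where $g$ is continuous on $[0,\infty)$, $E\|x_i\|^4<\infty$, and the MCD functional is unique. If $p=1$, then also $g(0)>0$.

For $p\ge2$ this is weaker than assumption (E1) of OH, who use "unimodal" to mean that the functional is unique and who require $g$ to be continuously differentiable.

The closest earlier result on selection by determinant is Corollary 4.1 of Cator and Lopuhaä (2012). It gives consistency, without a rate, for ellipsoidal trimmings that nearly minimize the determinant. Here the rate is inherited from Theorem 1.

**Theorem 2.** Suppose (E) holds.

i) The MCD functional is $(\mu,a\Sigma)$, so $a_{MCD}=a$. The attractor with the smaller determinant is $\sqrt n$ consistent for $(\mu,a_{MCD}\Sigma)$.

ii) FCH and MBA coincide with probability tending to one. For both, $T_F=\mu+O_P(n^{-1/2})$ and

$$C_F=\frac{\mathrm{MED}(U_i)}{\chi^2_{p,0.5}}\,\Sigma+O_P(n^{-1/2}). \tag{3}$$

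iii) If $g(u)>0$, which is automatic when $g$ is nonincreasing, then both estimators are $\sqrt n$ consistent for $(\mu,c\Sigma)$, where $c=u/\chi^2_{p,0.5}$. For multivariate normal data, $c=1$.

## 4. OUTLIER RESISTANCE

The clean data are in *general position* if no hyperplane contains more than $p$ of them. Let $\lambda_1(C)$ and $\lambda_p(C)$ be the largest and smallest eigenvalues of $C$. An estimator is *high breakdown* if $\|T\|$, $\lambda_1(C)$ and $1/\lambda_p(C)$ stay bounded under arbitrary replacement of a fraction of the cases that tends to $1/2$.

OH prove this for $T_{FCH}$ and conjecture it for the whole FCH estimator. The next theorem covers the location and dispersion parts of both estimators. The induction in its proof is that of Theorem 3 of OH. The use of $p+1$ clean cases to bound an eigenvalue from below is standard; see Lopuhaä and Rousseeuw (1991).

**Theorem 3.** Let the clean data be in general position, and replace at most $\min(c_n,n-c_n)-p-1$ cases by arbitrary points. Then for MBA and FCH, the quantities $\|T_F\|$, $\lambda_1(C_F)$ and $1/\lambda_p(C_F)$ are bounded by constants that do not depend on the replacements. Hence both estimators are high breakdown.

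## 5. THE UNIMODALITY ASSUMPTION

This section is not needed for Theorems 1–3. It shows that they cover the usual meaning of "unimodal," and that the condition $g(u)>0$ is necessary.

The uniqueness statement below is due to Butler, Davies and Jhun (1993). A short proof is included so that nothing depends on that paper. It uses the familiar comparison of a ball with an ellipsoid of equal volume, as in Davies (1987).

**Theorem 4.** i) If $g$ is nonincreasing, and strictly decreasing where it is positive, then the MCD functional is unique. Hence if $g$ is also continuous and the fourth moments are finite, all conclusions of Theorem 2 hold for every $p\ge1$.

ii) If (E) holds and $g(u)=0$, then $C_F$ is not $\sqrt n$ consistent for any limit.

**Example 1.** Let $p=2$, $\mu=0$ and $\Sigma=I_2$. Put $f_1(y)=(3/\pi)(1-\|y\|^2)_+^2$ and $f_2(y)=R^{-2}\phi(y/R)$, where $\phi$ is a smooth spherical density supported on $1\le\|y\|\le2$. The Appendix shows that for large $R$, the density $(f_1+f_2)/2$ has a unique MCD functional. It therefore satisfies (E1) of OH as literally worded. For odd $n$, however, $\mathrm{MED}(U_i)$ is at most $1$ or at least $R^2$, each with probability $1/2$. By (3), $C_F$ is not even consistent.

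## 6. CONCLUDING REMARKS

The proof never mentions the sample MCD estimator, and it needs no derivative of $g$ or of $\Phi$ and no uniform limit theorem. Along the way it shows that, under (E), MB is $\sqrt n$ consistent for $\Phi^{k+1}(\mu,I_p)$. The location part of this limit is $\mu$ by symmetry, so $T_M$ is $\sqrt n$ consistent for $\mu$. Arcones (1995) treated the location estimator with $k=0$.

The argument gives rates but not limiting distributions. As in OH, the number of steps is fixed. Univariate densities that vanish at their center are not treated. The bounds in Theorem 3 depend on $n$ and on the clean data and may be large, so they do not conflict with the poor performance of MBA on some outlier configurations simulated by OH.

## APPENDIX

**Proof of Theorem 1.** Take $q$, $r$ and $B$ as in Section 2, and let $\hat q(y)=(y-T)^TC^{-1}(y-T)$. The difference $\hat q-q$ is a polynomial of degree at most two whose coefficients are $O_P(n^{-1/2})$, and $(1+\|y\|^2)/(1+q(y))$ is bounded. Hence there is $\epsilon_n=O_P(n^{-1/2})$ such that

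$$|\hat q(y)-q(y)|\le\epsilon_n\,(1+q(y))\quad\text{for all }y. \tag{4}$$

Write $q_i=q(x_i)$ and $\hat q_i=\hat q(x_i)$. Let $H$ index the retained cases, and put

$$I=\{i:q_i\le r\},\qquad J=\{i:\hat q_i\le r\}.$$

*The sets $H$ and $I$ differ in $O_P(\sqrt n)$ cases.* Fix $M$, and suppose $\epsilon_n\le\delta=M/\sqrt n\le1/2$. If $i\in I\triangle J$, then $r$ lies between $q_i$ and $\hat q_i$. By (4),

$$|q_i-r|\le\delta(1+q_i)\le\delta(1+r)+|q_i-r|/2.$$

So $x_i$ lies in the nonrandom shell $\{y:|q(y)-r|\le2\delta(1+r)\}$. This shell has volume $O(\delta)$, and hence probability $O(\delta)$. The expected number of cases in it is therefore at most $K_M\sqrt n$ for some constant $K_M$. By Markov's inequality, for large $n$,

$$P\big(|I\triangle J|>L\sqrt n\big)\le P\big(\epsilon_n>M/\sqrt n\big)+K_M/L.$$

Taking $M$ and then $L$ large gives $|I\triangle J|=O_P(\sqrt n)$.

Both $H$ and $J$ consist of the cases with the smallest $\hat q_i$, so one contains the other. Thus $|H\triangle J|=\big|c_n-|J|\big|\le\big|c_n-|I|\big|+|I\triangle J|$. Since $|I|$ is binomial$(n,1/2)$,

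$$|H\triangle I|\le\big|c_n-|I|\big|+2|I\triangle J|=O_P(\sqrt n). \tag{5}$$

*These cases are bounded.* Choose $R>r$ with $P(q(x)\le R)>1/2$. With probability tending to one, $\epsilon_n\le1/2$ and at least $c_n$ cases have $q_i\le R$. By (4), such cases have $1+\hat q_i\le2(1+R)$, and therefore so do the retained cases. By (4) again, every case in $H\cup I$ lies in the fixed ellipsoid $\{y:1+q(y)\le4(1+R)\}$.

Now let $\psi(y)$ be an entry of $y$ or of $yy^T$. It is bounded on this ellipsoid, so (5) and Chebyshev's inequality give

$$\frac1n\sum_{i\in H}\psi(x_i)=\frac1n\sum_{i\in I}\psi(x_i)+O_P(n^{-1/2})=\tfrac12E\big(\psi(x)\mid x\in B\big)+O_P(n^{-1/2}).$$

Divide by $c_n/n=1/2+O(n^{-1/2})$. The first and second sample moments of the retained cases are $\sqrt n$ consistent for those of $x$ given $x\in B$, and hence so are their mean and covariance matrix. ∎

**Proof of Theorem 2.** A standard fact is used twice: a sample median is $\sqrt n$ consistent if the density is at least $b>0$ near the population median $\theta$. Indeed, for large $n$ the number of observations not exceeding $\theta+M/\sqrt n$ has mean at least $n/2+bM\sqrt n$ and variance at most $n/4$. So the sample median exceeds $\theta+M/\sqrt n$ with probability at most $1/(4b^2M^2)$. The lower tail is handled in the same way.

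i) *The target.* The vector $z=\Sigma^{-1/2}(x-\mu)$ is spherical, and $U=\|z\|^2$. In these coordinates the half set $\{U\le u\}$ has moments $(0,aI_p)$. Hence

$$\Phi(\mu,s\Sigma)=(\mu,a\Sigma)\quad\text{for every }s>0. \tag{6}$$

Orthogonal maps of $z$ carry minimizing half sets to minimizing half sets. By uniqueness, a minimizing half set $B$ therefore has moments $(0,a'I_p)$ for some $a'$, and minimality gives $a'\le a$. On the other hand, $pa'=E(U\mid B)\ge E(U\mid U\le u)=pa$. Thus the MCD functional is $(\mu,a\Sigma)$.

*The starts.* Since the fourth moments are finite, $(\bar x,S)$ is $\sqrt n$ consistent for $(\mu,s\Sigma)$, where $s=E(U)/p$. The $j$th coordinate of $x$ has median $\mu_j$ by symmetry. The hyperplane $y_j=\mu_j$ contains a point where the continuous density of $x$ is positive. For $p\ge2$ this is because the hyperplane meets every elliptical contour, and for $p=1$ it is assumed. Integrating over a small box around that point bounds the marginal density from below near $\mu_j$. So $(m,I_p)$ is $\sqrt n$ consistent for $(\mu,I_p)$.

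*The selection.* Apply Theorem 1 to each of the $k+1$ steps. By (6), DGK is $\sqrt n$ consistent for $(\mu,a\Sigma)$. MB is $\sqrt n$ consistent for $(t,V)=\Phi^{k+1}(\mu,I_p)$, which is the pair of moments of a half set. Uniqueness leaves two possibilities.

- If $(t,V)=(\mu,a\Sigma)$, then both attractors are $\sqrt n$ consistent for $(\mu,a\Sigma)$. The error of the selected one is at most the sum of the two errors.
- Otherwise $\det V>\det(a\Sigma)$. Then $\det C_M>\det C_D$ with probability tending to one, and DGK is selected.

This proves i).

ii) Choose $\rho>0$ with $P(\|x-\mu\|\le2\rho)<1/2$. With probability tending to one, $\|m-\mu\|\le\rho$, $\|T_D-m\|\le\rho$, and more than half of the cases are farther than $2\rho$ from $\mu$. On this event $\mathrm{MED}(\|x_i-m\|)>\rho\ge\|T_D-m\|$, so FCH and MBA coincide.

By i), inequality (4) applies to $(T_A,C_A)$ with $q_i=U_i/a$. It gives

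$$(1-\epsilon_n)(1+U_i/a)\le1+D_i^2(T_A,C_A)\le(1+\epsilon_n)(1+U_i/a)$$

for all $i$. Take medians. Since $\mathrm{MED}(U_i)=O_P(1)$,

$$\mathrm{MED}(D_i^2(T_A,C_A))=\mathrm{MED}(U_i)/a+O_P(n^{-1/2}).$$

Substituting this and $C_A=a\Sigma+O_P(n^{-1/2})$ in (1) gives (3).

iii) The density of $U$ at $v>0$ is proportional to $v^{p/2-1}g(v)$. If $g(u)>0$, it is bounded below near $u$. Then $\mathrm{MED}(U_i)=u+O_P(n^{-1/2})$, and (3) gives the claim. A nonincreasing $g$ with $g(u)=0$ would force $P(U>u)=0$, which is impossible. For normal data, $U\sim\chi^2_p$, so $c=1$. ∎

**Proof of Theorem 3.** "Bounded" means bounded by a constant that does not depend on the replacements. The remaining clean cases are a strict majority and number at least $c_n$. Every set of at least $\min(c_n,n/2)$ cases contains $p+1$ clean ones.

The finitely many simplices spanned by $p+1$ clean cases all have positive width. So there is $\eta>0$ such that, for any vector $T$ and unit vector $v$, any $p+1$ clean cases include one with $|v^T(x_i-T)|\ge\eta$. Consequently every sample covariance matrix $C$ computed by the algorithm satisfies

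$$\lambda_p(C)\ge\eta^2/n. \tag{7}$$

The median $m$ is bounded because the clean cases are a majority. Suppose $T$, $C$ and $C^{-1}$ are bounded. Then at least $c_n$ cases, namely the clean ones, have bounded $D_i^2(T,C)$, and hence so do the retained cases. Since $\|x_i-T\|^2\le\lambda_1(C)D_i^2(T,C)$, the retained cases are bounded. So are their mean, their covariance matrix and, by (7), its inverse. By induction from $(m,I_p)$, the MB attractor is bounded.

Both selection rules give $\det C_A\le\det C_M$. With (7), this bounds $\lambda_1(C_A)$. Some clean case $x_i$ is among those used to compute $(T_A,C_A)$, and $\|x_i-T_A\|^2\le(c_n-1)\,\mathrm{tr}\,C_A$. So $T_A$ is bounded.

Finally, $\mathrm{MED}(D_i^2(T_A,C_A))$ is bounded above because the clean cases are a majority. At least $n/2$ cases have $D_i^2$ no larger than this median, and one of them has $\|x_i-T_A\|\ge\eta$. So the median is at least $\eta^2/\lambda_1(C_A)$. The theorem follows from (1). ∎

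**Proof of Theorem 4.** i) Work with the spherical vector $z$. Let a half set $B$ have moments $(t,V)$, and put

$$Q(z)=(\det V)^{1/p}(z-t)^TV^{-1}(z-t),\qquad Q_0(z)=\|z\|^2,$$

$$\Lambda(Q)=E(u-Q)_+=\int_0^uP(Q\le s)\,ds.$$

Then

$$p(\det V)^{1/p}=E(Q\mid B)=u-2E\big[(u-Q)1_B\big]\ge u-2\Lambda(Q),$$

while $pa=u-2\Lambda(Q_0)$. It suffices to show that

$$\Lambda(Q)<\Lambda(Q_0)\quad\text{whenever }Q\ne Q_0. \tag{8}$$

For then $\det V\ge a^p$, and equality forces $Q=Q_0$ and hence $(t,V)=(0,aI_p)$.

Let $Q\ne Q_0$ and $0<s<u$. The matrix of $Q$ has determinant one, so $\{Q\le s\}$ and the ball $\{Q_0\le s\}$ are distinct ellipsoids of equal volume. Since $g(s)>0$, the density at every point of the ball exceeds the density at every point outside it. Hence $P(Q\le s)<P(Q_0\le s)$, and integration gives (8). The last statement of i) follows because a nonincreasing $g$ has $g(0)\ge g(u)>0$.

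ii) If $g(u)=0$, continuity gives $P(U\le u\pm M/\sqrt n)=1/2+o(n^{-1/2})$ for each fixed $M$. By the central limit theorem for binomial counts, each of the events $\mathrm{MED}(U_i)>u+M/\sqrt n$ and $\mathrm{MED}(U_i)<u-M/\sqrt n$ has limiting probability $1/2$. So $\mathrm{MED}(U_i)$ is not within $O_P(n^{-1/2})$ of any constant. Now use (3). ∎

**Proof for Example 1.** Take $u=1$. As in the last proof, it suffices to verify (8). Note that $\Lambda(Q_0)>0$ does not depend on $R>1$. Let $Q\ne Q_0$, and consider the ellipse $\{Q\le1\}$, which has area $\pi$.

If the ellipse misses the support of $f_2$, then only $f_1$ contributes to $\Lambda(Q)$, and the equal volume comparison applied to $f_1$ gives (8). Otherwise the ellipse either misses the unit disc, or has length at least $R-1$ and hence width at most $4/(R-1)$. In both cases its mass is $O(1/R)$ under $f_1$ and $O(1/R^2)$ under $f_2$, uniformly in $Q$. Thus $\Lambda(Q)\le P(Q\le1)=O(1/R)$, and (8) holds for large $R$. ∎

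## REFERENCES

Arcones, M. A. (1995), "Asymptotic Normality of Multivariate Trimmed Means," *Statistics & Probability Letters*, 25, 43-53.

Bahadur, R. R. (1966), "A Note on Quantiles in Large Samples," *The Annals of Mathematical Statistics*, 37, 577-580.

Butler, R. W., Davies, P. L., and Jhun, M. (1993), "Asymptotics for the Minimum Covariance Determinant Estimator," *The Annals of Statistics*, 21, 1385-1400.

Cator, E. A., and Lopuhaä, H. P. (2010), "Asymptotic Expansion of the Minimum Covariance Determinant Estimators," *Journal of Multivariate Analysis*, 101, 2372-2388.

Cator, E. A., and Lopuhaä, H. P. (2012), "Central Limit Theorem and Influence Function for the MCD Estimators at General Multivariate Distributions," *Bernoulli*, 18, 520-551.

Davies, P. L. (1987), "Asymptotic Behaviour of S-Estimates of Multivariate Location Parameters and Dispersion Matrices," *The Annals of Statistics*, 15, 1269-1292.

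Devlin, S. J., Gnanadesikan, R., and Kettenring, J. R. (1981), "Robust Estimation of Dispersion Matrices and Principal Components," *Journal of the American Statistical Association*, 76, 354-362.

He, X., and Portnoy, S. (1992), "Reweighted LS Estimators Converge at the Same Rate as the Initial Estimator," *The Annals of Statistics*, 20, 2161-2167.

Lopuhaä, H. P. (1999), "Asymptotics of Reweighted Estimators of Multivariate Location and Scatter," *The Annals of Statistics*, 27, 1638-1665.

Lopuhaä, H. P., and Rousseeuw, P. J. (1991), "Breakdown Points of Affine Equivariant Estimators of Multivariate Location and Covariance Matrices," *The Annals of Statistics*, 19, 229-248.

Olive, D. J. (2004), "A Resistant Estimator of Multivariate Location and Dispersion," *Computational Statistics and Data Analysis*, 46, 93-102.

Olive, D. J. (2017), *Robust Multivariate Analysis*, Cham: Springer.

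Olive, D. J., and Hawkins, D. M. (2010), "Robust Multivariate Location and Dispersion," preprint dated December 10, 2010.

Pratt, J. W. (1959), "On a General Concept of 'in Probability'," *The Annals of Mathematical Statistics*, 30, 549-558.

Rousseeuw, P. J., and Van Driessen, K. (1999), "A Fast Algorithm for the Minimum Covariance Determinant Estimator," *Technometrics*, 41, 212-223.

Zhang, J., Olive, D. J., and Ye, P. (2012), "Robust Covariance Matrix Estimation with Canonical Correlation Analysis," *International Journal of Statistics and Probability*, 1, 119-136.
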